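# When Dependency Leakage Makes Cross-Validation Pessimistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples that leak from a held-out cluster into the training fold are generally believed to make cross-validation optimistic. The binomial block bootstrap imposes this belief as a constraint. We ask whether it holds for consistent learners, and settle the question for window (Parzen) classifiers. For a population with uniform features and coin-flip labels, the largest error that leakage can produce tends to $\Lambda/(1+\Lambda)$, where $\Lambda$ is the Lebesgue constant of interpolation by the window kernel. In two or more dimensions we prove that $\Lambda=\infty$ for every kernel. A vanishing fraction of leaked samples can then double the error, and in particular raise it from $1/2$ to nearly $1$. The kernels for which leakage is always asymptotically optimistic are exactly the Green kernels of electrical networks, and these exist only on the line. The negative results extend to nearest neighbors and support vector machines.

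## 1 Introduction

Barnes and Dubrawski [1] study data with latent clusters, such as medical records grouped by patient. Each cluster has a parameter $\phi\sim H$, and its samples are IID from $G(\phi)$. An imperfect clustering moves some samples of the validation cluster into the training fold, which they call *dependency leakage*. Their central object is the vector $e=(e_0,\dots,e_n)$, where $e_j$ is the expected loss when $j$ of the $n$ training samples have leaked. Their regularized binomial block bootstrap (B3) estimator recovers $e_0$ under the constraint $e_0\ge e_1\ge\dots\ge e_n$.

The constraint says that leakage can only help the learner. This is most plausible when the learner is consistent and the loss is averaged over the held-out cluster. Is it true even then? If not, how large can $e_j$ be, and which learners are safe?

To see what can go wrong, take a cluster made of three equally spaced sites, with masses $0.3, 0.4, 0.3$ and labels $+,-,+$. Suppose a local vote reaches adjacent sites but no further. The leaked vote is proportional to $-0.1$ at each end and to $+0.2$ in the middle. Once it outweighs the other training samples, every test point is misclassified, although the training set contains exact copies of it.

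One might blame the sharp edge of this window and expect a positive definite kernel to repair the problem. We show that in dimension $d\ge2$ no kernel does. We compute the exact worst case at chance level (Theorem 3.4), prove that it equals $1$ whenever $d\ge2$ (Theorem 3.5), and characterize the kernels for which leakage is always optimistic (Theorem 3.6).

## 2 The sign of the leakage bias

The closest earlier result is again due to Barnes and Dubrawski [2, Theorem 3.1]. They prove that $e$ decreases if the learner exactly minimizes population loss under its training distribution, and they suggest that this hypothesis is reasonable for large training sets. Reviews and simulation studies also describe the bias as optimistic [3, 4].

Window classifiers are a classical family of consistent rules [5, Chapter 10]. They satisfy the hypothesis of [2] in the limit for each fixed training distribution. We ask whether its conclusion holds uniformly over the ways in which a fixed population can be divided into clusters.

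Additional data is known to hurt in other settings. Bousquet et al. [6] show how to prevent this when all samples are IID, and Larsen et al. [7] study correctly labeled points inserted by an adversary. Here the leaked samples are ordinary draws from the test point's own cluster. Below-chance accuracy for special point configurations is known as anti-learning [8]. That a few distant points can overrule many small-margin points is familiar from lower bounds for convex surrogate losses [9, 10], and our construction uses this idea.

Our other tools come from interpolation and potential theory. Lebesgue constants are bounded for certain kernels on quasi-uniform nodes [11], whereas we need arbitrary nodes. Song et al. [12] use the condition $\Lambda\le1$ to obtain an $\ell_1$ representer theorem, and verify it for the exponential kernel on the line. The properties of Green matrices used below are classical [13, 14], and we prove the ones we need. We have not found either the formula $\Lambda/(1+\Lambda)$ or the unboundedness of $\Lambda$ for all multivariate kernels in this literature.

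## 3 The worst-case leakage curve

We first reduce the leakage curve to a deterministic problem about signed measures. We solve that problem for a chance-level population in Section 3.3, and treat general populations in Sections 3.4 and 3.5.

### 3.1 Problem Setup

**Clusters.** Samples lie in $\mathbb R^d\times\{\pm1\}$, and the loss is classification error. The *population* of a cluster model $(H,G)$ is $P=\mathbb E_\phi G(\phi)$. We assume that the parts of $P$ with labels $\pm1$ have densities $\rho_\pm$, which are continuous on $[0,1]^d$ and vanish outside it. Write
$$\rho=\rho_++\rho_-,\qquad g=\rho_+-\rho_-,\qquad L^*=\int\min(\rho_+,\rho_-)=\frac12-\frac12\int|g| .$$
Thus $L^*$ is the Bayes error. We call $P$ *null* if $g\equiv0$. We call it *regular* if it is null, or if $g\neq0$ almost everywhere on $\{\rho>0\}$.

Draw $\phi\sim H$, and train on $n-j$ IID samples from $P$ together with $j$ IID samples from $G(\phi)$. Let $e_j$ be the expected error on a further sample from $G(\phi)$. This is the vector of [1], averaged over the held-out cluster, in the limit of many training clusters. Section 5 treats finitely many clusters. Define
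$$e^{\max}(P)=\sup_{(H,G)\text{ with population }P}\ \ \max_{0\le j\le n/2}e_j .$$

**Learners.** A *kernel* is an even continuous function $K:\mathbb R^d\to\mathbb R$ with $\int K=1$ and $|K(u)|\le C(1+|u|)^{-d-a}$ for some $C,a>0$. Negative values are allowed. The *window classifier* predicts the sign of the vote
$$\sum_i y_iK\big((x-x_i)/h\big),$$
and breaks ties by a fair coin. We set $\operatorname{sgn}0=0$. All limits are as $n\to\infty$, along a fixed bandwidth sequence with
$$h\to0,\qquad N:=nh^d\to\infty .$$

**The Lebesgue constant.** For a finite set $F\subset\mathbb R^d$, let $K_F=(K(u-u'))_{u,u'\in F}$. We call $K$ *positive definite* if every $K_F$ is positive semidefinite. By Bochner's theorem, the Fourier transform $\widehat K$ is then nonnegative and integrable. Since $\widehat K>0$ near the origin, every $K_F$ is invertible. Define the interpolation weights and the *Lebesgue constant* by
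$$w(u;F)=K_F^{-1}\big(K(u-u')\big)_{u'\in F},\qquad \Lambda=\Lambda(K)=\sup_{F,\,u}\|w(u;F)\|_1\ \ge1 .$$
By continuity, the supremum may be restricted to $u\notin F$. If $K$ is not positive definite, we set $\Lambda=\infty$. When $\Lambda=\infty$, we read $\Lambda/(1+\Lambda)$ as $1$.

**Patterns.** For a signed measure $\nu$, write $\|\nu\|$ for its total variation, $K\nu=K*\nu$, and $\langle\nu,z\rangle=\int z\,d\nu$. A *pattern* is a finitely supported $\nu$ with $\|\nu\|=1$. Its site $u$ has mass $|\nu(u)|$ and label $y_u=\operatorname{sgn}\nu(u)$. Let $a_\pm$ be the total masses of the two labels. The *wrong mass* of the pattern is
$$\operatorname{wr}(\nu)=\sum_{u:\ \nu(u)K\nu(u)<0}|\nu(u)| .$$

### 3.2 From leakage curves to patterns

The first lemma gives upper bounds on $e_j$. Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function, and put
$$\mu(x)=(n-j)h^d\int K(t)g(x-ht)\,dt,\qquad \sigma^2(x)=(n-j)h^d\rho(x)\int K^2 .$$

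**Lemma 3.1.** *We have $e_0\to L^*$. Moreover, let $(x_0,y_0),\dots,(x_j,y_j)$ be drawn from one random cluster, and let $\omega=\sum_iy_i\delta_{x_i/h}$. Then*
$$1-2e_j=\frac1{j+1}\,\mathbb E\sum_{i=0}^jy_i\,\psi\!\left(\frac{\mu(x_i)+K\omega(x_i/h)}{\sigma(x_i)}\right)+o(1),\tag{1}$$
*uniformly over $j\le n/2$ and over cluster models with population $P$.*

*Proof.* Let $U(x)$ be the vote of the $n-j$ clean samples. Fix $x$ in the open cube with $\rho(x)>0$. Then $U(x)$ is a sum of independent bounded terms. It has mean $\mu(x)$ and variance $(1+o(1))\sigma^2(x)$, which tends to infinity.

For $j=0$, it follows that $U(x)/N\to g(x)$ in probability. Hence $1-2e_0=\int g\,\mathbb E\operatorname{sgn}U\to\int|g|$.

For general $j$, the $j+1$ samples are exchangeable, so any of them may serve as the test point:
$$1-2e_j=\frac1{j+1}\,\mathbb E\sum_iy_i\operatorname{sgn}\big(U(x_i)+K\omega(x_i/h)-y_iK(0)\big).$$
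At each $x$ as above, the Berry–Esseen theorem gives
$$\sup_{j\le n/2,\ y=\pm1,\ t\in\mathbb R}\left|\mathbb E\operatorname{sgn}\big(U(x)+t-yK(0)\big)-\psi\Big(\frac{\mu(x)+t}{\sigma(x)}\Big)\right|\to0 .$$
In every cluster model, $U$ is independent of the $j+1$ samples and each $x_i$ has density $\rho$. Dominated convergence gives (1). □

For lower bounds, we *plant* a pattern $\nu$ in the population. Let $G_\xi$ put mass $|\nu(u)|$ on the sample $(\xi+hu,y_u)$, for each site $u$. Choose a function $\lambda$ with
$$0\le\lambda(\xi)\le\min_u\rho_{y_u}(\xi+hu)/a_{y_u}.\tag{2}$$
The part of $\int G_\xi\lambda(\xi)\,d\xi$ with label $y$ has density
$$\sum_{u:\,y_u=y}|\nu(u)|\,\lambda(x-hu)\le\rho_y(x).$$
We therefore obtain a cluster model with population exactly $P$ as follows. Select $G_\xi$ with density $\lambda(\xi)$. With the remaining probability, select one further cluster, whose law is the normalized remainder of $P$.

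**Lemma 3.2.** *Let $\nu$ be a pattern with $a_\pm>0$, planted with $\lambda$ equal to the upper bound in (2). If $j\le n/2$ and $j/N\to\infty$, then*
$$\liminf e_j\ \ge\ \operatorname{wr}(\nu)\int\min(\rho_+/a_+,\ \rho_-/a_-).$$
*If $P$ is null, it suffices that $j/\sqrt N\to\infty$.*

*Proof.* By dominated convergence, $\int\lambda$ tends to the displayed integral. At a planted test point $\xi+hu$, the leaked vote has mean $jK\nu(u)$ and variance $O(j)$. The clean vote satisfies $\mathbb E|U(x)|=O(N)$ uniformly in $x$. If $P$ is null, it also satisfies $\mathbb EU(x)^2=O(N)$.

In either case, the total vote divided by $j$ tends to $K\nu(u)$ in probability, uniformly in $\xi$. So every site counted in $\operatorname{wr}(\nu)$ is misclassified with probability tending to one. □

### 3.3 The exact worst case at chance level

We now determine how much of a pattern its own vote can misclassify. The upper bound must also allow for noise in the clean vote, so we prove it for the clipping function $T(v)=\max(-1,\min(1,v))$.

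**Lemma 3.3.**

1. *For every $r<\Lambda/(1+\Lambda)$, there is a pattern with $\operatorname{wr}(\nu)>r$ and $a_+=a_-=1/2$.*
2. *Suppose $\Lambda<\infty$, and put $\kappa=(\Lambda-1)/(\Lambda+1)$. For every finitely supported $\nu$ and every $c>0$,*
$$\langle\nu,T(K\nu/c)\rangle\ge-\kappa\|\nu\| .\tag{3}$$

*Proof of Statement 1.* If $K$ is not positive definite, some $K_F$ has a negative eigenvalue. A normalized eigenvector for it has wrong mass $1$.

Otherwise, take $u\notin F$ and $\varepsilon>0$, and put
$$w^\varepsilon=(K_F+\varepsilon I)^{-1}\big(K(u-u')\big)_{u'\in F},\qquad\nu=\delta_u-w^\varepsilon .$$
On $F$ we have $K\nu=\varepsilon w^\varepsilon=-\varepsilon\nu$. After normalization, the wrong mass is therefore at least $\|w^\varepsilon\|_1/(1+\|w^\varepsilon\|_1)$. Since $w^\varepsilon\to w(u;F)$ as $\varepsilon\to0$, this exceeds $r$ for suitable $F$, $u$ and $\varepsilon$.

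To balance the labels, average the pattern with a distant translate of its negative. Because $K$ vanishes at infinity, all the strict inequalities persist.

*Proof of Statement 2.* By rescaling $\nu$, we may assume $c=1$. Let $F$ be the support of $\nu$, let $A=K_F^{-1}$, and let $v=K_F\nu$. Partition $F$ into
$$F_0=\{|v|\le1\},\qquad F_-=\{|v|>1,\ \nu v<0\},\qquad F_+=\{|v|>1,\ \nu v>0\}.$$
Let $z\in\mathbb R^F$ minimize $z^\top Az$ subject to
$$z=v\ \text{ on }F_0,\qquad z\operatorname{sgn}v\ge1\ \text{ on }F_- .$$
The feasible set is convex and contains $v$. Hence $(v-z)^\top Az\ge0$, and so
$$\langle\nu,z\rangle=v^\top Az\ge z^\top Az\ge0 .\tag{4}$$

Let $F_*$ consist of $F_0$ and the points of $F_-$ where the constraint is tight. Every other coordinate of $z$ can be perturbed in both directions, so $Az$ vanishes off $F_*$. Writing $z=K_F(Az)$, we get $z(u)=w(u;F_*)^\top z|_{F_*}$ for all $u\in F$, with $z=0$ if $F_*$ is empty. Since $|z|\le1$ on $F_*$, we conclude that $|z|\le\Lambda$ on $F$.

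Put $\theta=2/(\Lambda+1)$, so that $1-\theta=\theta\Lambda-1=\kappa$. Pointwise,
$$\nu\,(T(v)-\theta z)=\begin{cases}\kappa\,\nu v&\text{on }F_0,\\ |\nu|\,(\theta z\operatorname{sgn}v-1)&\text{on }F_-,\\ |\nu|\,(1-\theta z\operatorname{sgn}v)&\text{on }F_+ .\end{cases}$$
Each expression is at least $-\kappa|\nu|$. Summing over $F$ and using (4) gives (3). □

**Theorem 3.4.** *Let $P$ be the uniform null population, with $\rho_+=\rho_-=1/2$ on the cube. For every kernel, $e_0=1/2$ and*
$$\lim_{n\to\infty}e^{\max}(P)=\frac{\Lambda}{1+\Lambda}.$$

*Proof.* Without leakage, the test label is a fair coin independent of the prediction, so $e_0=1/2$. The lower bound on $e^{\max}$ follows from Lemma 3.2 and Statement 1 of Lemma 3.3.

For the upper bound we may assume $\Lambda<\infty$. Differentiation in $v$ verifies that
$$\psi(v)=\int_0^\infty T(v/c)\,\big(-c\psi''(c)\big)\,dc ,$$
and $-c\psi''(c)$ is a probability density on $(0,\infty)$. So (3) also holds with $\psi$ in place of $T$.

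In (1) we have $\mu=0$, $\sigma$ is constant on the cube, and $\|\omega\|\le j+1$. Thus $1-2e_j\ge-\kappa-o(1)$ uniformly, which says that $e_j\le\Lambda/(1+\Lambda)+o(1)$. □

**Remark** The worst case is approached as soon as $j/\sqrt N\to\infty$. This order is sharp, because (1) gives $e_j\to1/2$ when $j=o(\sqrt N)$.

### 3.4 Two or more dimensions

On the line, a finite Lebesgue constant forces a cusp at the origin. To see this, take $F=\{0,\delta\}$ and subtract the two equations that define the weights:
$$K(u)-K(u-\delta)=(w_0-w_\delta)\big(K(0)-K(\delta)\big),\qquad |w_0-w_\delta|\le\Lambda .\tag{5}$$
For an integer $m\ge1$, take $\delta=1/m$ and sum over $u=\delta,2\delta,\dots,1$. This gives
$$0<K(0)-K(1)\le\Lambda\, m\,\big(K(0)-K(1/m)\big).\tag{6}$$
In particular, $\Lambda=\infty$ if $K$ is differentiable at $0$.

In higher dimensions, a cluster can spread along parallel hyperplanes. Integrating along them smooths the kernel, and we show that the cusp cannot survive in every direction.

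**Theorem 3.5.** *If $d\ge2$, then $\Lambda(K)=\infty$ for every kernel. Consequently, for every kernel and every population,*
$$e_0\to L^*\qquad\text{while}\qquad\liminf_{n\to\infty}e^{\max}(P)\ge2L^* .$$

*Proof.* Suppose $\Lambda=\Lambda(K)<\infty$. For a unit vector $\vartheta$, define
$$K_\vartheta(t)=\int_{\vartheta^\perp}K(t\vartheta+s)\,ds .$$
This is a kernel on the line, with Fourier transform $r\mapsto\widehat K(r\vartheta)$.

We claim that $\Lambda(K_\vartheta)\le\Lambda$. Given a pattern $\nu$ on the line, let $\nu_R$ be its product with Lebesgue measure on the ball of radius $R$ in $\vartheta^\perp$. Inequality (3) extends to $\nu_R$ by Riemann sums, since $K$ is uniformly continuous and $T$ is Lipschitz.

As $R\to\infty$, we have $K\nu_R(t\vartheta+s)\to K_\vartheta\nu(t)$ uniformly for $|s|\le R-\sqrt R$. Divide (3) by the volume of the ball, let $R\to\infty$, and then let $c\to0$. With the wrong mass computed for $K_\vartheta$, we get
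$$1-2\operatorname{wr}(\nu)\ \ge\ \langle\nu,\operatorname{sgn}K_\vartheta\nu\rangle\ \ge\ -\kappa .$$
So every pattern on the line has wrong mass at most $\Lambda/(1+\Lambda)$. Statement 1 of Lemma 3.3, applied to $K_\vartheta$, proves the claim.

Now apply (6) to $K_\vartheta$ and integrate over the unit sphere. Fourier inversion and polar coordinates give, for every $m$,
$$0<\int_{\mathbb R^d}\frac{1-\cos|\xi|}{|\xi|^{d-1}}\,\widehat K(\xi)\,d\xi\ \le\ \Lambda\int_{\mathbb R^d}\frac{m\big(1-\cos(|\xi|/m)\big)}{|\xi|^{d-1}}\,\widehat K(\xi)\,d\xi .$$
The last integrand tends to zero pointwise and is at most $|\xi|^{2-d}\widehat K(\xi)$. For $d\ge2$ this bound is integrable, because $\widehat K$ is bounded and integrable. The right side therefore tends to zero as $m\to\infty$, a contradiction.

Hence there are balanced patterns with wrong mass arbitrarily close to $1$. For these, the integral in Lemma 3.2 equals $2L^*$. □

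**Remark** Any leakage fraction $j/n\le1/2$ that is large compared with $h^d$ suffices. For a positive definite kernel, the harmful clusters have a simple shape. Two heavy parallel sheets with opposite labels lie so close together that their votes nearly cancel. A light third sheet then decides both of them wrongly.

### 3.5 Kernels for which leakage is always optimistic

Call $K$ *optimistic* if $e^{\max}(P)-e_0\to0$ for every regular population $P$.

Call $K$ a *Green kernel* if it is positive definite and every $K_F^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. Equivalently, every $K_F^{-1}$ is the Laplacian of a grounded electrical network on $F$.

**Theorem 3.6.** *A kernel is optimistic if and only if it is a Green kernel. Such kernels exist if and only if $d=1$, where $\frac12e^{-|u|}$ is an example.*

*Proof.* Appendix A.1 shows that Green kernels require $d=1$ and are optimistic. Here we prove the converse and verify the example.

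Let $K$ be optimistic. Theorem 3.4 gives $\Lambda=1$, so $K$ is positive definite. Take the population with $\rho_+=1/4$ and $\rho_-=3/4$ on the cube, so that $g=-1/2$ and $L^*=1/4$.

Let $\nu$ be any pattern, and let $c>0$ differ from the values of $K\nu$ at its sites. Plant $\nu$ with $\lambda(\xi)=1/4$ whenever all the points $\xi+hu$ lie in the cube, and $\lambda(\xi)=0$ otherwise. Take $j=\lceil N/(2c)\rceil$, which is $o(n)$.

At a planted test point $\xi+hu$ with $\xi$ in the open cube, the vote divided by $N$ tends in probability to $K\nu(u)/(2c)-1/2$. The remainder cluster has bounded density, so its leaked vote has expected absolute value $O(jh^d)=o(N)$. At its test points the limit is therefore $-1/2$.

In the limit, then, the rule departs from the Bayes prediction $-1$ exactly at the planted sites with $K\nu>c$. Hence
$$e_j\to\tfrac14-\tfrac14\,\nu\{K\nu>c\},$$
and optimism implies $\nu\{K\nu>c\}\ge0$. By scaling, this also holds without the normalization $\|\nu\|=1$.

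Fix $F$, let $A=K_F^{-1}$, and apply this inequality to $\nu=Av$ for two choices of $v$.

- Take $v=\mathbf 1_u-t\mathbf 1_{u'}$ with $u\ne u'$, and $c=1/2$. Then $A_{uu}-tA_{uu'}\ge0$ for all $t>0$, so $A_{uu'}\le0$.
- Take $v=\mathbf 1_F+\varepsilon\mathbf 1_u$ and $c=1+\varepsilon/2$. Then $\sum_{u'}A_{uu'}+\varepsilon A_{uu}\ge0$ for all $\varepsilon>0$, so the row sums are nonnegative.

Thus $K$ is a Green kernel.

For the example, drop the factor $1/2$. Order the nodes as $u_1<\dots<u_m$, and put $r_i=e^{-(u_{i+1}-u_i)}$ and $r_0=r_m=0$. The Gram matrix is the covariance of a Gaussian autoregression with coefficients $r_i$, so
$$z^\top Az=z_1^2+\sum_{i<m}\frac{(z_{i+1}-r_iz_i)^2}{1-r_i^2}.$$
The off-diagonal entries of $A$ are nonpositive, and row $i$ sums to $\frac1{1+r_{i-1}}-\frac{r_i}{1+r_i}\ge0$. □

## 4 Worked examples

**Example I: nearest neighbors.** Consider a majority vote among the $N$ nearest neighbors, where $N\to\infty$ and $N/n\to0$. Take the uniform null population, and choose $h$ so that a ball of radius $h$ has volume $N/n$. Plant the three-site pattern of Section 1 with spacing $0.6$, and leak $j$ samples, where $\sqrt N\ll j\ll N$.

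The $N$th neighbor of the test point lies at distance $(1+o_P(1))h$. Leaked samples at distance at most $0.6h$ therefore vote, and those at distance $1.2h$ do not. The clean neighbors contribute only $O_P(\sqrt N)$. So $e_0=1/2$ and $e_j\to1$ in every dimension.

**Example II: support vector machines.** Let $K$ be positive definite, and let $s$ minimize
$$\sum_i\big(1-y_is(x_i)\big)_++\frac\beta2\|s\|^2$$
over the Hilbert space with reproducing kernel $K((x-x')/h)$. Write $S$ for the window vote.

If $|S|\le\beta$ at all training points, then $s=S/\beta$, a known observation (see [15]). Indeed, removing the positive parts gives a lower bound on the objective. This lower bound is uniquely minimized at $S/\beta$, where it is tight.

For the uniform null population, Bernstein's inequality and a union bound give
$$\max_i|S(x_i)|=O(j)+O_P\big(\sqrt{N\log n}+\log n\big).$$
Suppose $\beta\gg\sqrt{N\log n}+\log n$, and choose $\sqrt N\ll j\ll\min(\beta,n)$. The SVM then agrees with the window classifier with probability tending to one. For $d\ge2$, leakage can therefore raise its error from $1/2$ to nearly $1$, whatever the kernel.

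**Example III: from nearly perfect to nearly always wrong.** The factor $2$ in Theorem 3.5 can be far exceeded. Let $K\propto e^{-|u|^2/2}$, $d\ge6$ and $q=0.88^d$. Take uniform features, with independent labels that equal $-1$ with probability $q$.

Plant a pattern with negative mass $q$ at the origin, and positive mass $1-q$ spread evenly over $\{\pm r\}^d$, where $r^2=\frac12\log3$. At each vertex,
$$K\nu\ \propto\ (1-q)(2/3)^d-q\,3^{-d/4}<0,$$
because $\frac23\cdot3^{1/4}<0.88$. For $j\gg N$, Lemmas 3.1 and 3.2 give $e_0\to q$ and $\liminf e_j\ge1-q$. In dimension $40$, leakage turns an error of about $0.6\%$ into an error above $99\%$.

## 5 Extensions

**Finitely many clusters.** Suppose the training fold is drawn from finitely many other clusters, as in Eq. (1) of [1]. The clean samples are then dependent. However, each still has law $P$, and they are independent of the held-out cluster. The bound $\mathbb E|U|=O(N)$ survives, so Lemma 3.2 holds for $j\gg N$. A null population also still has $e_0=1/2$. For $d\ge2$, the jump from $1/2$ to nearly $1$ therefore occurs with any number $k\ge2$ of clusters.

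**Histograms.** A majority vote within the cells of a grid of side $h$ is optimistic in every dimension. The proof of Lemma 3.1 applies with $\mu$ and $\sigma$ taken to be the mean and standard deviation of the cell's clean vote. If the cluster samples in a cell have label sum $t$, that cell changes the sum in (1) by
$$t\big[\psi((\mu+t)/\sigma)-\psi(\mu/\sigma)\big]\ge0 .$$
Pooling the votes over all shifts of the grid gives the window kernel $\prod_i(1-|u_i|)_+$. For $d\ge2$, each grid is thus optimistic, while leakage can double the error of the pooled ensemble.

**Intermediate values.** The limit in Theorem 3.4 need not be $1/2$ or $1$. Let $E(u)=e^{-|u|}$ on the line. For $\gamma>0$, Appendix A.2 shows that the kernel proportional to $E+\gamma E*E$ satisfies $(1+\gamma)/e\le\Lambda<\infty$.

**Scope.** Our harmful cluster models depend on $n$, since their planted clusters have diameter of order $h$. They do not contradict consistency for a fixed cluster model. Our positive result bounds $e_j$ by $e_0+o(1)$, and does not assert that the whole curve is monotone. For support vector machines, we have proved only a lower bound.

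## 6 Conclusions

Consistency of the learner does not guarantee that dependency leakage is optimistic, even after averaging over the held-out cluster. For window classifiers, the worst case at chance level is determined by the Lebesgue constant. Optimism is guaranteed exactly for Green kernels, and none exist beyond one dimension. The monotonicity constraint in the B3 estimator is therefore a substantive assumption about the learner and the geometry of the clusters.

## A Proofs

### A.1 Green kernels are optimistic

**Basic properties.** For $u\notin F$ and $A=K_{F\cup\{u\}}^{-1}$, the interpolation weights are $w_{u'}(u;F)=-A_{uu'}/A_{uu}$. They are nonnegative and sum to at most $1$. Hence $\Lambda=1$, and Theorem 3.5 forces $d=1$. Taking $F$ to be a singleton also shows that $K\ge0$.

Next, we have
$$\sum_{u'\in F}w_{u'}(u;F)K(t-u')\le K(t-u)\qquad\text{for all }t,u .\tag{7}$$
For distinct $t,u\notin F$, the right side minus the left is the off-diagonal entry of the Schur complement of $K_F$ in $K_{F\cup\{t,u\}}$. This complement is the inverse of the $\{t,u\}$ block of $K_{F\cup\{t,u\}}^{-1}$. That block is positive definite with a nonpositive off-diagonal entry, so its inverse has a nonnegative one. The remaining cases follow by continuity.

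Finally, let $\chi$ be nondecreasing with $\chi(0)=0$, and let $\nu$ be supported on $F$. Put $v=K_F\nu$, and let $r_u\ge0$ be the row sums of $A=K_F^{-1}$. Then
$$\langle\nu,\chi(K\nu)\rangle=\sum_ur_uv_u\chi(v_u)+\frac12\sum_{u\ne u'}|A_{uu'}|(v_u-v_{u'})\big(\chi(v_u)-\chi(v_{u'})\big)\ge0 .\tag{8}$$

**Sweeping.** Let $F$ lie in a bounded interval $I$ of length at least $1$. Let $\tau$ be a signed measure that is finite or has bounded density. Its *sweep* onto $F$ is $\tilde\tau=\int w(u;F)\,\tau(du)$, and it satisfies $K\tilde\tau=K\tau$ on $F$. Integrating (7) over $t\in I$ gives
$$\|\tilde\tau\|\le C_0\int_IK|\tau|(t)\,dt,\qquad C_0=\Big(\int_0^{1/2}K\Big)^{-1}.\tag{9}$$

**Localization.** Let $P$ be regular, and fix $\varepsilon>0$ and $L\ge1$. Choose a compact set $D\subset(0,1)$ with $\int_D\rho>1-\varepsilon$, on which $\rho>0$. If $P$ is not null, require also that $g\ne0$ on $D$.

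Partition the line into intervals of length $L$, with an independent uniform offset. Call an interval $I$ *good* if $hI$ meets $D$. For each good $I$, pick $x_I\in hI\cap D$ and put
$$\mu_I=(n-j)h\,g(x_I),\qquad \chi_I(v)=\psi\Big(\frac{\mu_I+v}{\sigma(x_I)}\Big)-\psi\Big(\frac{\mu_I}{\sigma(x_I)}\Big).$$
All $o(1)$ terms below are uniform over good intervals, cluster models and $j\le n/2$.

Let $\omega$ be as in Lemma 3.1, and consider a good interval $I$ that contains some of the points $x_i/h$. We define three measures on those points:

- $\omega_I$ is the restriction of $\omega$ to $I$.
- $\tilde\omega_I$ is the sweep of $\omega-\omega_I$.
- $\tilde\tau_I$ is the sweep of $(n-j)h\,\big(g(ht)-g(x_I)\big)\,dt$.

Let $\nu_I$ be their sum. For $x_i/h\in I$, we have $\mu(x_i)+K\omega(x_i/h)=\mu_I+K\nu_I(x_i/h)$. Continuity of $\rho$ and $g$ then gives
$$\psi\!\left(\frac{\mu(x_i)+K\omega(x_i/h)}{\sigma(x_i)}\right)=\operatorname{sgn}g(x_i)+\chi_I\big(K\nu_I(x_i/h)\big)+o(1).\tag{10}$$

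**The swept measures are small.** The random partition separates two points at distance $|t|$ with probability $\min(1,|t|/L)$. By (9),
$$\mathbb E\sum_I\|\tilde\omega_I\|\le(j+1)\,\eta_L,\qquad \eta_L=C_0\int K(t)\min(1,|t|/L)\,dt ,\tag{11}$$
and $\eta_L\to0$ as $L\to\infty$. Since $g$ is bounded, and is uniformly continuous near $D$, (9) also gives $\|\tilde\tau_I\|\le\delta_nN$ for a deterministic sequence $\delta_n\to0$.

**Each interval contributes almost nonnegatively.** Put $b_I=\|\omega_I\|+\|\tilde\omega_I\|$. We claim that
$$\langle\omega_I,\chi_I(K\nu_I)\rangle\ge-2\|\tilde\omega_I\|-o(1)\,b_I .\tag{12}$$
By (8) and $|\chi_I|\le2$, the left side is at least $-2\|\tilde\omega_I\|-2\|\tilde\tau_I\|$. This proves (12) if $P$ is null, because then $\tilde\tau_I=0$. It also proves (12) if $b_I\ge\sqrt{\delta_n}\,N$, because then $\|\tilde\tau_I\|\le\sqrt{\delta_n}\,b_I$.

In the remaining case, $|K\nu_I|=o(N)$, while $|\mu_I|$ is at least a constant times $N$ and $\sigma(x_I)=O(\sqrt N)$. So $\chi_I(K\nu_I)=o(1)$, and (12) holds again.

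**Conclusion.** Each $x_i/h$ falls outside the good intervals with probability at most $\varepsilon$, and $\mathbb E\,y_i\operatorname{sgn}g(x_i)=\int|g|$. Substituting (10)–(12) into (1) gives
$$1-2e_j\ge\int|g|-2\varepsilon-2\eta_L-o(1).$$
Thus $\limsup e^{\max}(P)\le L^*+\varepsilon+\eta_L$. Let $\varepsilon\to0$ and $L\to\infty$, and recall that $e^{\max}(P)\ge e_0\to L^*$. □

### A.2 Kernels with a finite Lebesgue constant greater than one

Scaling does not change $\Lambda$, so take $K=E+\gamma E*E$. For $u>0$, we have $K'(u)=-(1+\gamma u)e^{-u}$. Letting $\delta\to0$ in (5) at $u=1$ gives $\Lambda\ge(1+\gamma)/e$.

For finiteness, let $s=K\nu$, where $\nu$ is supported on $F$ and $|s|\le1$ on $F$. We must bound $|s(u_0)|$ independently of $F$, $\nu$ and $u_0$. Put $t=E\nu$, so that $s=t+\gamma E*t$.

Interpolate both sides on $F$ using the Green kernel $E$. This gives
$$b=t+\gamma Qt,$$
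where $b$ is the interpolant of $s$, so that $|b|\le1$. Here $Q$ is the integral operator with kernel
$$Q(u,u')=\big(E(u-a)\big)_{a\in F}^\top\,E_F^{-1}\,\big(E(u'-a)\big)_{a\in F}.$$
It is positive semidefinite, and $0\le Q(u,u')\le E(u-u')$ by (7).

Let $\varepsilon=1/(4\gamma+2)$ and $p(u)=e^{-\varepsilon|u-u_0|}$. Since $|p(u)/p(u')-1|\le e^{\varepsilon|u-u'|}-1$, Young's inequality gives
$$\int p^2\,t\,Qt\ \ge\ \int pt\,Q(pt)-\frac{2\varepsilon}{1-\varepsilon}\|pt\|_2^2\ \ge\ -\frac1{2\gamma}\|pt\|_2^2 .$$
Multiplying $b=t+\gamma Qt$ by $p^2t$ and integrating yields $\|pt\|_2\le2\|p\|_2=2/\sqrt\varepsilon$.

Finally, $s=b+\gamma(E*t-Qt)$. By the Cauchy–Schwarz inequality,
$$|s(u_0)|\le1+\gamma\,(E*|t|)(u_0)\le1+\frac{2\gamma}{\sqrt{\varepsilon(1-\varepsilon)}} .\qquad\square$$
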